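# The Limits of Space Transformation in Active Covering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In active covering, a learner must query every positive example among $n$ points in $\mathbb R^D$ while querying few negative ones. The DANA and DAA learners of Bateni et al. query the example closest to a known positive under a density-adjusted distance, at excess costs $\tilde O(n^{D/(D+1)})$ and $\tilde O(n^{(D-1)/D})$. We ask how much a better distance could gain if it may depend on the density and on all the unlabeled data, but not on the labels.

Fix $D\ge2$ and a density on the unit ball that is bounded above and below, and let the positives form a random halfspace whose boundary passes near the center. We prove that the best cost of the non-adaptive rule over *all* distances is $\Theta(n^{D/(D+1)})$, and that the best cost of the adaptive rule over *all symmetric* distances is $\Theta(n^{(D-1)/D})$. Hence no space transformation improves either exponent. The adaptive lower bound rests on a combinatorial theorem that associates a spanning tree with every symmetric distance. A separate argument extends it to DAA itself. Symmetry cannot be dropped in general: on the same instances, an asymmetric distance gives the adaptive rule cost $\tilde O(n^{(D-1)/(D+1)})$.

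## CCS CONCEPTS

• **Theory of computation** → **Active learning**; *Computational geometry*.

## KEYWORDS

Active Covering, Lower Bounds, Spanning Trees.

## 1 INTRODUCTION

In fraud review and medical screening, each positive case has to be inspected, and each inspection of a negative case is wasted. Active covering models these tasks. The learner sees an unlabeled dataset and queries labels until it has found all the positive examples.

Jiang and Rostamizadeh [10] introduced the problem with two learners. Both start from a small sample and then query the example nearest to a known positive. The non-adaptive learner measures distance to the positives of the initial sample, and the adaptive learner to all positives found so far. Bateni, Esfandiari, HosseinGhorban and Montaseri [2] kept these rules and changed the distance. Their learners, DANA and DAA, multiply it by $f^{1/D}$ to imitate a transformation that makes the density $f$ uniform. This handles varying densities and performs better in their experiments, but the exponents of $n$ are those of [10]. They also suggest a distance that averages the density along paths.

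Can some other transformation improve the exponents? A lower bound for all learners on a hard class of positive sets would leave open whether a transformation helps on easy ones. We therefore study halfspaces, for which disagreement-based learners need only polylogarithmically many negative queries under the densities we consider [6, 9]. Any polynomial cost is then caused by the query rule.

The difficulty is that the adaptive rule with an arbitrary distance can do much more than explore a neighborhood graph. It acts as a priority queue, and a newly found positive can postpone all pending queries forever. We use this in Section 5 to run a multi-stage search and beat the exponent $(D-1)/D$. Our main theorem shows that no such design is possible with a symmetric distance.

### 1.1 Problem Setting

Unless stated otherwise, $D\ge2$ is fixed, $\mathcal X$ is the closed unit ball of $\mathbb R^D$, and $v_D$ is its volume. The dataset $X$ consists of $n$ i.i.d. examples from a distribution $\mathcal P$ with a bounded density $f$ on $\mathcal X$. An example is positive exactly when it lies in an unknown set $S$. It is *found* once it has been queried and seen to be positive.

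**Definition 1 (Cost).** $C(S)$ is the number of negative examples that the learner queries.

The expectation of $C(S)$ is the expected excess query cost of [2, 10].

**Definition 2 (Distance-based learners).** Before seeing any label, the learner chooses a nonempty set of *seeds* $X_0\subseteq X$, a real *score* $\rho(y,p)$ for each ordered pair of distinct examples, and a default order on $X$. These may depend on $X$, $f$ and random coins. The learner queries all the seeds. Then, until all positives are found, it takes an available pair $(y,p)$ of least score and queries $y$.

* For an *adaptive* learner, $(y,p)$ is available if $y$ is unqueried and $p$ is found.
* For a *non-adaptive* learner, $p$ must also be a seed.

If no pair is available, the learner follows the default order. A score is *symmetric* if $\rho(y,p)=\rho(p,y)$. It is *weighted* if $\rho(y,p)=w(y)|y-p|$ for some $w:X\to(0,\infty)$. Ties are broken by an order on pairs fixed in advance, and on unordered pairs in the symmetric case.

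Mapping the data into any metric space gives a symmetric score, and so does averaging the density along paths. DAA has a weighted score, both with the true density and with the nearest-neighbor estimate in [2, Algorithm 4]. As in [2, 10], the learner is told when it has finished, which only strengthens our lower bounds.

Some of our results need the density to be bounded below.

**Assumption 3.** There are constants $0<\lambda\le\mu$ with $\lambda\le f\le\mu$ on $\mathcal X$.

A distance could be tailored to one fixed positive set, so we draw the set at random.

**Assumption 4.** The set $S$ is independent of the data and of the learner's coins. For every finite $Y\subset\mathcal X$, the sets $Y\cap S$ and $Y\setminus S$ have the same distribution. There is $\kappa>0$ such that $S$ separates any $x,y\in\mathcal X$ with probability at least $\kappa|x-y|$.

A *central halfspace* is a set $H=\{x:\langle u,x\rangle\ge s\}$ with $|u|=1$ and $|s|\le1/4$. A random one has $u$ and $s$ independent and uniform. It satisfies Assumption 4 (Lemma 10). Under Assumption 3, central halfspaces also satisfy the hypotheses of [2], with the local minimum of $f$ there taken over its support.

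### 1.2 Our Contributions

Section 2 determines the best non-adaptive cost.

**Theorem 5.** *Let Assumption 3 hold and let $H$ be a random central halfspace. Every non-adaptive learner, with any score, has $\mathbb E[C(H)]=\Omega(n^{D/(D+1)})$. Some non-adaptive learner has $\mathbb E[C(H)]=O(n^{D/(D+1)})$.*

Sections 3 and 4 treat the adaptive rule.

**Theorem 6.** *Let $f$ be any bounded density on $\mathcal X$ and let Assumption 4 hold. Every adaptive learner with a symmetric or a weighted score has*
$$\mathbb E[C(S)]\ \ge\ (c_D\kappa-o(1))\;n^{\frac{D-1}{D}}\int f^{\frac{D-1}{D}},$$
*where $c_D>0$ depends only on $D$, and the $o(1)$ term does not depend on the learner. Under Assumption 3, some metric on $X$ attains $\mathbb E[C(H)]=O(n^{(D-1)/D})$ on a random central halfspace.*

Thus both bounds in [2, Theorems 5 and 6] are tight up to logarithmic factors, whatever transformation is used. The symmetric case follows from a statement with no geometry or probability in it. For a tree $T$, let $\operatorname{cut}_T(S)$ count its edges with exactly one end in $S$.

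**Theorem 7.** *For every finite set $X$ and every deterministic adaptive learner with a symmetric score, there is a spanning tree $T$ of $X$ such that, for all $S\subseteq X$,*
$$\operatorname{cut}_T(S)\le 8\big(C(S)+C(X\setminus S)\big)+6 .$$

Theorem 7 also applies when $D$ grows with $n$. The next bound is linear in $n$ once $D\ge\log n$, although the label depends on a single feature.

**Corollary 8.** *Let $n,D\ge2$ and let the examples be uniform on $[0,1]^D$. Let $S$ be $\{x:x_i\ge s\}$ or its complement, with the coordinate $i$, the threshold $s\in[0,1]$ and the side chosen uniformly. Every adaptive learner with a symmetric score has $\mathbb E[C(S)]\ge n^{1-1/D}/500-1$.*

Finally, Section 5 shows that the restriction on the score in Theorem 6 is needed.

**Theorem 9.** *Under Assumption 3, there is an adaptive learner with an asymmetric score such that, uniformly over central halfspaces $H$,*
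$$\mathbb E[C(H)]=O\big(n^{\frac{D-1}{D+1}}(\log n)^{\frac2{D+1}}\big).$$

Only the order of the scores matters, so they can be rescaled into $[1,1+\epsilon]$ for any $\epsilon\in(0,1]$. The score of Theorem 9 then obeys the triangle inequality and is symmetric up to a factor $1+\epsilon$.

### 1.3 Preliminaries

Hidden constants may depend on $D$ and on the bounds on $f$. We first give two examples for Assumption 4. The second shows that Theorem 6 is not specific to halfspaces.

**Lemma 10.** *Assumption 4 holds in each of the following cases.*

1. *$S$ is a random central halfspace.*
2. *$S$ is $K+v$ or its complement, each with probability $1/2$, where $K\subseteq B(0,R)$ is any set of positive volume and $v$ is uniform in $B(0,R+1)$.*

*Proof.* The symmetry is clear in both cases.

(1) Write $x-y=|x-y|e$ and $x=|x|e'$ with unit vectors $e,e'$. Given $u$ with $|\langle u,e'\rangle|\le1/8$, the threshold separates $x$ and $y$ with probability at least $2\min\{|\langle u,x-y\rangle|,1/8\}\ge|\langle u,x-y\rangle|/8$. The separation probability is therefore at least
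$$\tfrac18|x-y|\;\mathbb E\big[\,|\langle u,e\rangle|\,\mathbf 1\{|\langle u,e'\rangle|\le1/8\}\big].$$
The expectation is positive and continuous in $(e,e')$, so by compactness it is bounded below.

(2) The separation probability is $g(x-y)/\operatorname{Vol}B(0,R+1)$, where $g(z)=\operatorname{Vol}(K\triangle(K+z))$. We have $g(kz)\le kg(z)$ for integers $k\ge1$, and $g(kz)=2\operatorname{Vol}K$ if $k|z|>2R$. Taking the least such $k$ gives $g(z)\ge|z|\operatorname{Vol}(K)/(R+1)$ for $0<|z|\le2$. □

Call two examples $x,y$ a *close pair* if every other example is farther than $2|x-y|$ from both. Close pairs are disjoint, and each is an edge of the Euclidean minimum spanning tree. Let $\Lambda$ be their total length.

**Lemma 11.** *For some $c'_D>0$, we have $\mathbb E[\Lambda]\ge(c'_D-o(1))\,n^{1-1/D}\int f^{1-1/D}$.*

*Proof.* For $x$ with $f(x)>0$, put $r=(nf(x))^{-1/D}$. If $r/2<|x-y|\le r$ and $B(x,3r)$ contains no third example, then $\{x,y\}$ is close. Hence
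$$\mathbb E[\Lambda]\ge\binom n2\int f(x)\,\frac r2\,\mathcal P\big(B(x,r)\setminus B(x,r/2)\big)\big(1-\mathcal P(B(x,3r))\big)^{n-2}dx .$$
At a Lebesgue point of $f$, the two masses are asymptotic to $(1-2^{-D})v_D/n$ and $3^Dv_D/n$. Divide by $n^{1-1/D}$ and apply Fatou's lemma. □

Our matching upper bounds use Yao's cone construction [15]. Fix finitely many unit vectors such that every direction is within angle $\pi/8$ of one of them, and take the cones of half-angle $\pi/8$ around them. The *guides* of $y$ in a finite set $Y\not\ni y$ are the nearest points of $Y$ in these cones, one per cone, with the apex placed at $y$. Call $y$ *exposed* if some cone is empty. If $y$ is not exposed, then
$$\text{for every unit vector } u,\text{ some guide } p \text{ has } \langle u,p\rangle>\langle u,y\rangle. \tag{1}$$
Let $\ell(y)$ be the largest distance from $y$ to a guide, or $2$ if $y$ is exposed.

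**Lemma 12.** *Under Assumption 3, if $y$ and the $m$ points of $Y$ are i.i.d. from $\mathcal P$, then $\mathbb E[\ell(y)]=O(m^{-1/D})$. In particular, $y$ is exposed with probability $O(m^{-1/D})$.*

*Proof.* Let $b=1-|y|$. For $t\le b$, each cone contains mass at least $ct^D$ within distance $t$ of $y$, so $\Pr(\ell(y)>t\mid y)=O(e^{-cmt^D})$. Integrating over $t\le2$ gives $\mathbb E[\ell(y)\mid y]=O(m^{-1/D}+e^{-cmb^D})$. The last term has mean $O(m^{-1/D})$, because $b$ has a bounded density. □

### 1.4 Other Related Work

The closest earlier lower bound is [10, Theorem 3]. It concerns the Euclidean non-adaptive learner with uniform seeds, on a distribution chosen for the purpose. Theorem 5 allows every score, every choice of seeds and every density satisfying Assumption 3. Neither [2] nor [10] gives a lower bound for the adaptive rule, and we know of no published one.

The adaptive rule is Prim's algorithm [12], except that negative vertices are never expanded. Part 1 of Lemma 13 adapts the classical link between minimum spanning trees and single-linkage clusters [8]. Spanning trees with few edges across every halfspace were studied by Chazelle and Welzl [5], who showed that $n^{1-1/D}$ is the optimal order. The functional $n^{1-1/D}\int f^{1-1/D}$ is the growth rate of shortest tours and spanning trees [3, 14], and Lemma 11 is an elementary relative of those results. The exponent in Theorem 9 comes from the volume of a spherical cap, as it does for random polytopes [1].

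Cut sizes also govern active learning on a given graph [4, 7], where the task is to predict labels. Replacing a tree by a path to control cuts is a known device in online prediction [11]. Sabato [13] proves lower bounds for a class of greedy rules in a different setting, submodular covering with response-dependent costs.

## 2 NON-ADAPTIVE LEARNERS

A non-adaptive learner queries everything up to one threshold on the score. We consider the halfspace with the lowest threshold. The pairs that cover it are below the threshold of every other halfspace too.

*Proof of Theorem 5.* Put $m=n^{D/(D+1)}$. There is a fixed finite family of balls of radius $1/4$ in $\mathcal X$ such that every central halfspace contains one of them. So for some constant $\beta>0$, with probability $1-o(1)$, every central halfspace contains at least $\beta n$ examples.

Define $r$ by $\mu v_Dr^D=\beta/(4m)$. A ball of radius $r$ contains at most $\beta n/(4m)=\beta n^{1/(D+1)}/4$ examples in expectation. By Chernoff and union bounds, with probability $1-o(1)$, every such ball centered at an example contains at most $\beta n/(2m)$ examples. Fix a dataset with both properties and fix the learner's coins. By the tie-breaking convention, we may treat the scores as distinct.

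Each seed is negative with probability $1/2$, so we may assume $|X_0|\le m$. Call an example *far* if its distance from $X_0$ exceeds $r$. Every central halfspace contains at least $\beta n/2$ far examples. For a central halfspace $H$ that contains a seed, define
$$a_H(y)=\min_{p\in X_0\cap H}\rho(y,p),\qquad \tau(H)=\max_{y\in (X\setminus X_0)\cap H}a_H(y).$$
On $H$, the learner queries every non-seed $y$ with $a_H(y)\le\tau(H)$.

The function $\tau$ takes finitely many values, so it has a minimizer $H_0$. For each far $y\in H_0$, let $p_y$ be the seed attaining $a_{H_0}(y)$. If $p_y\in H$ and $y\notin H$, then
$$a_H(y)\le\rho(y,p_y)\le\tau(H_0)\le\tau(H),$$
so $y$ is a negative query. By Lemma 10 this happens with probability at least $\kappa r/2$. The expected cost is therefore at least $\beta\kappa nr/4=\Omega(m)$.

For the upper bound, let $Y$ be the first $\lceil m\rceil$ examples, and give every other example its guides in $Y$. The seeds are $Y$ and the exposed examples. Set $\rho(y,p)=1$ if $p$ is a guide of $y$, and $\rho(y,p)=2$ otherwise. By (1), every positive non-seed has a positive guide, so only pairs of score $1$ are used. A random central halfspace separates $y$ and $p$ with probability at most $2|y-p|$. By Lemma 12, the expected cost is $O(m+nm^{-1/D})=O(m)$. □

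## 3 ADAPTIVE LEARNERS IN A TRANSFORMED SPACE

Fix a deterministic adaptive learner with a symmetric score. Add a vertex $o$ that counts as positive and as found from the start. Give the edge $\{o,y\}$ a score below all existing scores if $y$ is a seed. Otherwise give it a score above all of them, following the default order. After breaking ties, we have a complete graph on $X\cup\{o\}$ with distinct edge scores.

A *run* repeatedly takes the lightest edge from a found vertex to an unqueried one and queries the latter, until all positives are found. It is an initial segment of what the learner does, so it suffices to count negative queries in runs.

Let $M$ be the minimum spanning tree of this graph, rooted at $o$. We use its *cut property*: for $e\in M$, every path between the two components of $M-e$ contains an edge of score at least $\rho(e)$.

Given $S\subseteq X$, consider the two runs with positive sets $S$ and $X\setminus S$. Every example is negative in exactly one of them. Call it *charged* if it is queried in that run.

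**Lemma 13.**

1. *In any run, suppose $v$ is found no later than $v'$. If all steps after finding $v$, up to and including the one that finds $v'$, have score less than $t$, then $v$ and $v'$ are joined by a path of edges with scores less than $t$.*
2. *In any run, let $p$ be positive and let $y,x,x'$ be distinct children of $p$ in $M$. If $x,x'$ are positive and $\{p,y\}$ is lighter than both $\{p,x\}$ and $\{p,x'\}$, then $y$ is queried.*
3. *At most one edge of $M$ between $S$ and $X\setminus S$ has no charged endpoint.*

*Proof.* (1) Consider the steps up to the one that finds $v'$. If all have score less than $t$, they join both vertices to $o$. Otherwise take the last of them with score at least $t$, and let $v_0$ be the vertex it queries. By hypothesis, $v$ is found at this step or later.

Just before this step, every available edge had score at least $t$. Each subsequent step under consideration is lighter than $t$, so it starts at $v_0$ or at a vertex found after $v_0$. By induction, the vertices that these steps query are joined to $v_0$ by edges lighter than $t$. In particular, this holds for $v$ and $v'$.

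(2) Say $x$ is found before $x'$. Suppose $p$ is found after $x'$. From the time $x$ is found until $x'$ is found, the edge $\{x,p\}$ is available and unused, so all steps in that period are lighter. Part 1 joins $x$ to $x'$ by edges lighter than $\{x,p\}$, contradicting the cut property.

So $p$ is found before $x'$. If $y$ is never queried, all steps after finding $p$ are lighter than $\{p,y\}$. Part 1 then joins $p$ to $x'$ by edges lighter than $\{p,x'\}$, again a contradiction.

(3) Let $z$ and $z'$ be the last positives found in the runs on $S$ and $X\setminus S$. Let $e=\{x,x'\}\in M$ have $x\in S$ and $x'\in X\setminus S$, with neither endpoint charged. In the run on $S$, the edge $e$ stays available after $x$ is found. By part 1, $z$ is joined to $x$ by edges lighter than $e$. Likewise, $z'$ is joined to $x'$ by such edges.

By the cut property, $z$ and $z'$ lie in different components of $M-e$. Hence $\rho(e)$ is the minimum, over paths from $z$ to $z'$, of the largest score on the path. Since scores are distinct, this determines $e$. □

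The tree $M$ itself does not satisfy Theorem 7, because many cut edges can share one charged endpoint. Part 2 lets us replace its stars by paths.

*Proof of Theorem 7.* For each vertex $p$, list its children $x_1,\dots,x_k$ in increasing order of $\rho(\{p,x_i\})$. Replace the edges from $p$ to its children by the path $p,x_1,\dots,x_k$. For $p=o$, use the path $x_1,\dots,x_k$. The resulting graph $T$ on $X$ is connected and has $|X|-1$ edges, so it is a spanning tree. It does not depend on $S$.

Fix $S$, and let $Q\le C(S)+C(X\setminus S)$ be the number of charged examples. Consider the path of $p$ in the run where $p$ is positive, using either run for $p=o$. Split its negative vertices into maximal consecutive blocks. Every cut edge of the path touches a block, and every block touches at most two cut edges.

If at least two positives come after a block, its members are charged, by part 2 of Lemma 13. At most one block is followed by exactly one positive, and at most one by none. These two touch at most three cut edges in total. Let $N$ be the number of $p\in X$ with a child of the opposite label. The paths of all other $p\in X$ have no cut edges, so
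$$\operatorname{cut}_T(S)\le 2Q+3N+3,$$
where the last term accounts for the path of $o$.

For each of these $N$ vertices, choose an edge of $M$ to a child of the opposite label. An example lies on at most two chosen edges, once as parent and once as child. Part 3 of Lemma 13 gives $N\le2Q+1$. Thus $\operatorname{cut}_T(S)\le8Q+6$. □

*Proof of Theorem 6 for symmetric scores.* Fix $X$ and the coins, and average Theorem 7 over $S$. By Assumption 4,
$$16\,\mathbb E_S[C(S)]+6\ \ge\ \sum_{\{x,y\}\in T}\Pr(S\text{ separates }x,y)\ \ge\ \kappa\sum_{\{x,y\}\in T}|x-y|\ \ge\ \kappa\Lambda. \tag{2}$$
Lemma 11 gives the lower bound.

For the upper bound, give each $y$ its guides in $X\setminus\{y\}$, and use the exposed examples as seeds. Let two examples be at distance $1$ if one is a guide of the other, and at distance $2$ otherwise. This is a metric. After the seeds are queried, the missing positive with the largest $\langle u,y\rangle$ always has a found guide, by (1). So only pairs at distance $1$ are used. As in Section 2, Lemma 12 bounds the expected cost by $O(n\cdot n^{-1/D})$. □

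*Proof of Corollary 8.* Here $S$ separates $x$ and $y$ with probability $\|x-y\|_1/D$. An $\ell_1$ ball of radius $t$ has volume $(2t)^D/D!\le(2et/D)^D$. For $t=D(2n)^{-1/D}/(2e)$, an example therefore has no other within $\ell_1$ distance $t$ with probability at least $1/2$.

The length of a spanning tree is at least half the sum of the nearest-neighbor distances, so $T$ has expected $\ell_1$ length at least $nt/4$. The first inequality in (2) gives $16\,\mathbb E[C(S)]+6\ge n(2n)^{-1/D}/(8e)$. The claim follows from $128e\sqrt2<500$. □

## 4 ADAPTIVE LEARNERS WITH DENSITY WEIGHTS

Weighted scores need not be symmetric, so they require a separate argument. Let $\delta$ be the smallest distance between two examples.

**Lemma 14.** *For every deterministic adaptive learner with a weighted score and every $S\subseteq X$, the number of close pairs separated by $S$ is at most $C(S)+C(X\setminus S)+4+2\log_2(2/\delta)$.*

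*Proof.* Run the learner on $S$ and on $X\setminus S$. Call a separated close pair *missed* if neither member is queried in the run where it is negative. Close pairs are disjoint, so at most $C(S)+C(X\setminus S)$ separated pairs are not missed.

A missed pair contains no seed. Name its members $x,y$ so that $w(y)\le w(x)$, and assign it to the run where $x$ is positive. Fix one run and let $z$ be its last positive. Set aside the at most two assigned pairs whose $x$ is the first or the last positive found.

For each remaining pair, $x$ is found through some $(x,p)$ with $p\ne y$, at a score
$$\sigma(x)=w(x)|x-p|>2w(x)|x-y|\ge2\rho(y,x).$$
The pair $(y,x)$ stays available afterwards, so every later step has score less than $\sigma(x)/2$. The values $\sigma(x)$ therefore drop by more than a factor of two from each such pair to the next.

The step that finds $z$ has score at least $w(z)\delta$, so $\sigma(x)>2w(z)\delta$. Also, $(z,p)$ was available when $x$ was chosen, so $\sigma(x)\le2w(z)$. Hence at most $\log_2(2/\delta)$ pairs remain in this run. Adding the two runs proves the lemma. □

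*Proof of Theorem 6 for weighted scores.* Averaging Lemma 14 gives
$$2\,\mathbb E[C(S)]\ge\kappa\,\mathbb E[\Lambda]-4-2\,\mathbb E[\log_2(2/\delta)].$$
Since $\Pr(\delta\le t)\le n^2\|f\|_\infty v_Dt^D$, the last expectation is $O(\log n)$. Lemma 11 completes the proof. □

## 5 AN ASYMMETRIC DISTANCE

We now prove Theorem 9. The idea is to move $y$ most of the way toward a negative location and measure its distance to the found positives from there. A ball of constant radius that reaches depth $\eta$ into $H$ meets $H$ in volume of order $\eta^{(D+1)/2}$. So $n$ examples determine this distance to accuracy about $n^{-2/(D+1)}$, which is finer than their spacing $n^{-1/D}$.

The score must also select a negative location, and later collect the examples that were set aside for the other locations. We arrange this in stages whose scores decrease.

**Construction.** Fix *anchors* $c_1,\dots,c_A$ of norm $1/2$ such that every unit vector $u$ has $\langle u,c_a\rangle\le-0.45$ for some $a$. Define
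$$\varphi_a(y)=0.9c_a+0.1y,\qquad \eta_i=\Big(\frac{C_1\log n}{i}\Big)^{\frac2{D+1}},\qquad L=\lceil C_2\log n\rceil .$$
The constant $C_1$ is chosen large first. Then $C_2$ is chosen large, so that in particular $\eta_L\le0.01$. Assume that $n$ is large, and partition the examples by index as follows.

* Reserve $A+1$ blocks of $L$ examples. The first block, $W_0$, is the set of seeds. For $1\le a\le A$, let $W_a$ be the part of the $a$-th remaining block that lies in $B(c_a,0.15)$.
* Let $J$ be the largest integer with $A2^JL\le n/2$. For $1\le j\le J$ and each $a$, form a list $Z_{j,a}$ of $k_j=2^{J-j}L$ examples. Call its first $L$ members its *entries*, and put $Z_j=\bigcup_aZ_{j,a}$.
* Let $Z_0$ contain all other examples.

Note that $|Z_{j-1}|=O(k_j)$. For $1\le a\le A$ and $p\in W_{a-1}$, set $\rho(y,p)=2(A-a)$ if $y\in W_a$, and $\rho(y,p)=2(A-a)+1$ if $y$ is an entry of $Z_{1,a}$.

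For $1\le j<J$ and $p\in Z_{j,a}$, set $\rho(y,p)=-10j+\rho'(y,p)$ in these four cases.

| Type | Pair | $\rho'(y,p)$ |
|---|---|---|
| I | $y$ and $p$ are entries of $Z_{j,a}$ | $-1$ |
| II | $y$ is the $i$-th member of $Z_{j,a}$, $i>L$, and $p$ precedes it | $\lvert p-\varphi_a(y)\rvert-\eta_i$ |
| III | $y\in Z_{j-1}$ | $\lvert p-\varphi_a(y)\rvert-\eta_{k_j}$ |
| IV | $y$ is an entry of $Z_{j+1,a}$ | $0.9\lvert p-c_a\rvert$ |

For $p\in Z_J$, set $\rho(y,p)=-10J$ if $y$ is reserved or lies in $Z_{J-1}\cup Z_J$. All other pairs get score $2A$. The construction uses no labels.

Fix a central halfspace $H$. Write $g(y)=\langle u,y\rangle-s$ and $d_a=-g(c_a)$, so that $d_a\le0.75$. Then
$$g(\varphi_a(y))=-0.9d_a+0.1g(y). \tag{3}$$

**Lemma 15.** *With probability $1-O(1/n)$, the following hold.*

1. *$W_0$ and every set of entries contain a positive. For $a\ge1$, the convex hull of $W_a$ contains $B(c_a,0.1)$. No example lies on the boundary of $H$.*
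2. *Let $d_a\ge0.1$ and $1\le j<J$. Every positive $y$ that is a non-entry of $Z_{j,a}$ or lies in $Z_{j-1}$ has a pair of type II or III, with a positive $p\in Z_{j,a}$, such that $\rho'(y,p)\le0.9d_a$. Moreover, some positive $p\in Z_{j,a}$ has $|p-c_a|\le d_a+\eta_{k_j}$.*

*Proof.* The last claim of part 1 holds almost surely. The other claims only ask that each of $O(\log n)$ blocks of size $L$ hit a bounded number of fixed regions of constant mass. This has the stated probability when $C_2$ is large.

For part 2, let $t\in[0.09,0.75]$ and $\eta\le0.01$, and consider the cap
$$\{x:\ |x-q|\le t+\eta,\ \langle u,x-q\rangle\ge t\}.$$
It has height $\eta$ and base radius at least $\sqrt{2t\eta}$, so its volume is $\Omega(\eta^{(D+1)/2})$. It lies within $\sqrt{2t\eta+\eta^2}<0.13$ of $q+tu$.

Take $(q,t)=(\varphi_a(y),0.9d_a)$ with $y$ positive, or take $(q,t)=(c_a,d_a)$. In both cases the cap lies in $H$, using (3) in the first. The point $q+tu$ has $u$-coordinate in $[-0.25,0.375]$, and its orthogonal part has norm at most $0.55$. So the cap also lies in $\mathcal X$.

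For $\eta=\eta_i$ the cap thus has mass $\Omega(C_1\log n/i)$. There are at least $i-1$ candidates $p$, independent of $y$, where $i=k_j$ for type III and for the last claim. Any candidate in the cap has the required property. For large $C_1$, all of them miss it with probability at most $n^{-2}$. A union bound over $O(n)$ events finishes the proof. □

*Proof of Theorem 9.* The failure of Lemma 15 contributes $O(1)$ to the expected cost. Assume that it holds, and follow the learner until it stops.

*Selecting an anchor.* Some seed is positive, so the learner begins to query $W_1$. Whenever it finds a positive in $W_a$, the pairs leading to $W_{a+1}$ and to the entries of $Z_{1,a+1}$ become the lightest available, in that order. Some anchor has $d_a\ge0.2$, and its set $W_a$ has no positive. The learner therefore reaches a first $a$ for which $W_a$ is entirely negative. The convex hull of $W_a$ misses $H$, so $d_a\ge0.1$. The learner then queries entries of $Z_{1,a}$ until it finds a positive. Put $\tau=0.9d_a$.

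*The stages.* Stage $j$ begins when the first positive entry of $Z_{j,a}$ is found. By induction, nothing in $Z_j\cup\dots\cup Z_J$ has then been queried except entries of $Z_{j,a}$.

Let $j<J$. Throughout stage $j$, a type IV pair leading to a positive entry of $Z_{j+1,a}$ is available. It is lighter than all pairs from earlier stages and all pairs of nonnegative score. Hence the stage uses only pairs of types I–IV with $p\in Z_{j,a}$. This also maintains the induction hypothesis.

The type I pairs come first and reveal all entries of $Z_{j,a}$. After that, suppose a positive in $Z_{j,a}\cup Z_{j-1}$ is missing. Take the earliest missing positive of $Z_{j,a}$, or any missing positive of $Z_{j-1}$ if there is none. By Lemma 15, it has an available pair with $\rho'\le\tau$. Every available type IV pair has $\rho'>\tau$, because positive examples are farther than $d_a$ from $c_a$. So all positives in $Z_{j,a}\cup Z_{j-1}$ are found before the stage ends.

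Once they are found, Lemma 15 provides a type IV pair with $\rho'\le\tau+\eta_{k_j}$ to each entry of $Z_{j+1,a}$. Thus every step of the stage has $\rho'\le\tau+\eta_{k_j}$.

When stage $J$ begins, every missing positive is reserved or lies in $Z_{J-1}\cup Z_J$. The pairs of score $-10J$ find them all in $O(\log n)$ queries.

*The cost.* Suppose a negative $y$ is queried in stage $j$ through a pair $(y,p)$ of type II or III, with subtracted term $\eta\ge\eta_{k_j}$. By (3),
$$\tau+0.1|g(y)|=\operatorname{dist}(\varphi_a(y),H)\le|p-\varphi_a(y)|\le\tau+2\eta .$$
So $|g(y)|\le20\eta$, an event of probability $O(\eta)$. Sum these probabilities over all stages and all anchors. Since $2/(D+1)<1$, the expected number of such queries is
$$O\Big(\sum_j\Big(\sum_{i\le k_j}\eta_i+k_j\eta_{k_j}\Big)\Big)=O\Big((\log n)^{\frac2{D+1}}\sum_jk_j^{\frac{D-1}{D+1}}\Big)=O\big(n^{\frac{D-1}{D+1}}(\log n)^{\frac2{D+1}}\big).$$
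Every other negative query is reserved, is an entry, or occurs in stage $J$. There are $O(\log^2n)$ of these. □

## 6 CONCLUSION

On random central halfspaces with a density bounded above and below, no distance improves the exponent of DANA, and no symmetric or weighted distance improves the exponent of DAA. This covers the path-averaged distance suggested in [2], although we do not address whether that distance can relax their regularity assumption. An asymmetric distance lowers the adaptive exponent to $(D-1)/(D+1)$ on the same instances.

We have no matching lower bound for arbitrary asymmetric scores, and the score in Section 5 is designed for halfspaces. The optimal exponent over all scores remains open, as does the existence of a similar gain for curved boundaries.
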